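# Link prediction using trained node embeddings: a sharp dimension threshold in block models

Claude

*Autonomous unpublished manuscript*

**Node embeddings can have excellent AUC in link prediction while placing almost no true edges among the top $k$ predictions of a vertex. Menand and Seshadhri measured this with the VCMPR@k score, connected it to a near-linear rank bound, and asked whether low-dimensional embeddings can score well. We determine the dimension at which trained embeddings begin to do so in a sparse stochastic block model. The model has $K$ dense blocks of size about $s=n/K$, with $(\log n)^{\omega(1)}\le s\le n^{1/5}$, and a constant fraction of its edges run between blocks. Unit vectors in dimension $4\le d\le s^{o(1)}$ are trained with a family of contrastive losses, including least squares and Poisson likelihood, and are scored by dot products. We prove that every local minimum has asymptotically optimal AUC. In contrast, its VCMPR@k, for $k=O(s)$, has a sharp threshold at $d^*=1+2\log K/\log s$. The score tends to zero below the threshold and is asymptotically optimal among all predictors above it. The proof shows that the random edges between blocks force every local minimum to behave like a hash function on the blocks.**

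Low Dimensional Embeddings | Link Prediction | Stochastic Block Model | Local Minima | VCMPR | AUC

A link predictor is useful to a vertex only if the first few names on its list are right. Menand and Seshadhri (1) found that popular node embeddings often fail this test, even when their AUC is close to one. They offered a geometric explanation. If linearly many pairs each carry a constant share of the total absolute dot product at their endpoints, then vectors of polynomially related lengths must have nearly linear rank. They challenged the field to find low-dimensional embeddings with high vertex-centric scores.

The rank bound does not settle the question that motivated it. It concerns the sizes of dot products, while prediction depends only on their order. Constructions of good low-dimensional vectors do not settle it either, because an embedding method returns whatever its optimizer finds. One wants to know how many dimensions a *trained* embedding needs on a graph that is globally sparse and locally dense.

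Such a graph has far more communities than the embedding has coordinates. Existing consistency theorems for trained embeddings assume the opposite. We answer the question in a block model with many small communities, including the leading constant.

> **Significance Statement.** Networks with very many communities are routinely embedded in a few dimensions. For a sparse block model and a family of losses on unit vectors, we find the dimension at which training starts to give correct top predictions. It is less than logarithmic in the number of communities, and it is the same for every local minimum. AUC does not detect the transition, since it is asymptotically optimal on both sides.

**Our results.** We prove that vertex-centric performance jumps from zero to the best possible value at one dimension, while AUC does not change. We first describe the graph, the training and the scores.

**The model and the VCMPR scores.** Fix constants $c\in(0,1)$ and $\lambda>0$. Partition $n$ vertices into $K$ blocks and put $s=n/K$. Block $B$ has any size $s_B\in[cs,s/c]$ and any density $p_B\in[c,1/(1+\lambda)]$. Let $q\in[cs/n,s/(cn)]$. Set $p_{ij}=p_B$ if $i,j\in B$, and $p_{ij}=q$ if $i,j$ lie in different blocks.

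Independently, each pair is a training edge with probability $p_{ij}$, a test edge with probability $\lambda p_{ij}$, and otherwise a non-edge. The usual 80/20 split is $\lambda=1/4$. We let $n\to\infty$, with the dimension $d$ and block size $s$ satisfying

$$d\ge4,\qquad s\le n^{1/5},\qquad \frac{\log s}{\log(d\log n)}\to\infty. \tag*{[1]}$$

Let $A$ be the training adjacency matrix and $\alpha$ its edge density. Training minimizes

$$F(v_1,\dots,v_n)=-\sum_{i,j}A_{ij}\,v_i\cdot v_j+\alpha\sum_{i,j}g(v_i\cdot v_j)$$

over unit vectors in $\mathbb R^d$. Here $g$ is any fixed entire function with nonnegative Taylor coefficients, $g'(0)\ge1$ and $g''(0)>0$.

The choice $g(t)=t+t^2/2$ is the least-squares fit of $A_{ij}$ by $\alpha(1+v_i\cdot v_j)$. The choice $g(t)=e^{\tau t}/\tau$, for $\tau>0$, is Poisson likelihood with rates $\alpha e^{\tau v_i\cdot v_j}$. Closely related losses are standard in contrastive learning (2, 3).

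**Definition 0.1.** *An embedding is* trained *if, on the product of unit spheres, the gradient of $F$ has norm at most $1/n$ and the Hessian of $F$ has no eigenvalue below $-1$.*

Every local minimum is trained. Riemannian trust-region methods reach a trained embedding from any starting point in polynomially many iterations (4).

The score of a pair is $v_i\cdot v_j$. The list of $i$ consists of the $k$ highest-scoring other vertices that are not its training neighbors. Suppose that $i$ has $d_i$ test edges, of which $t_i(k)$ appear in its list. Its VCMPR@k is $t_i(k)/\min(k,d_i)$, as in (1). The AUC is the probability that a random test edge outscores a random pair outside the test set, with ties counted as one half.

Let $\beta$ be the expected number of edges inside blocks divided by the expected number of all edges. Define

$$\pi_B=\frac{\lambda p_B}{1-p_B},\qquad m_B=\lambda(p_Bs_B+qn),\qquad \mathrm{OPT}_k=\sum_B\frac{s_B}{n}\cdot\frac{\pi_B\min\big(k,(1-p_B)s_B\big)}{\min(k,m_B)}.$$

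Lemma 0.4 shows that, asymptotically, no predictor exceeds AUC $(1+\beta)/2$ or average VCMPR@k $\mathrm{OPT}_k$. The value $\mathrm{OPT}_k$ is bounded away from zero. It equals one when the blocks are cliques before the split and $k=o(s)$.

**Theorem 0.2.** *Assume [1], fix $\eta>0$, and let $1\le k=O(s)$. Put*

$$d^*=1+\frac{2\log K}{\log s}.$$

*Choose a trained embedding by any rule that does not see the test edges. The following hold with probability $1-o(1)$.*

*(i) The AUC is $(1+\beta)/2+o(1)$.*

*(ii) If $d-1\ge(1+\eta)(d^*-1)$, then all but $o(n)$ vertices rank their whole block above every vertex outside it. The average VCMPR@k is $\mathrm{OPT}_k+o(1)$.*

*(iii) If $d-1\le(1-\eta)(d^*-1)$, then the average VCMPR@k is $o(1)$.*

For example, take $n^{0.9}$ cliques of size $n^{0.1}$, joined by random edges as above. Then $d^*=19$. The average VCMPR@10 of any local minimum tends to zero in dimension 18 and to one in dimension 20. The two AUC values differ by $o(1)$, and both are close to one if $qn/s$ is a small constant.

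The theorem holds along every sequence satisfying [1]. Hence, for fixed $\eta$ and any fixed error tolerance, the last condition in [1] can be replaced by $s\ge(d\log n)^C$ for a suitable constant $C$.

**Theoretical explanation.** Training pulls each block into a cloud of radius about $\varepsilon=s^{-1/2}$. The sphere has room for about

$$N=s^{(d-1)/2}$$

such clouds, and $d^*$ is the dimension at which $N=K$.

The difficulty is to show that training uses this room. The repulsion between two given blocks has total weight $O(\alpha s^2)=o(1)$, so the loss barely notices when they coincide. The blocks are instead separated by the random edges between them.

Fix a maximal $\varepsilon$-separated subset $\mathcal N$ of the unit sphere. The *code* of a block is the point of $\mathcal N$ nearest to the direction of its mean vector. An embedding thus determines a sequence of codes $\hat u\in\mathcal N^K$.

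**Theorem 0.3.** *Assume [1] and fix $\delta>0$. Let $\mathcal E\subseteq\mathcal N^K$ be chosen before the edges are drawn, with $|\mathcal E|\le N^{(1-\delta)K}$. With probability $1-o(1)$, no trained embedding has $\hat u\in\mathcal E$.*

Independent uniformly random codes avoid such sets too. The theorem says that even an adversary who sees the graph and picks among all local minima cannot land in one.

**The VCMPR challenge.** For this model, Theorem 0.2 answers the challenge of (1) with ordinary dot products and $o(\log n)$ dimensions. There is no conflict with the rank bound. By Lemma 1.2(a), each pair carries only an $O(d/n)$ share of the absolute dot product at its endpoints. These embeddings have no significant pairs in the sense of (1), yet above the threshold they predict optimally.

**A. More on AUC and VCMPR.** The next lemma describes what the two measures reward. Let $b_i$ be the number of block-mates in the list of $i$, and let $B(i)$ be its block. The *quantile* of a pair is the fraction of all pairs with lower score, counting ties as one half.

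**Lemma 0.4.** *Assume [1] and $1\le k=O(s)$. Consider any predictor that does not see the test edges. It may know the blocks. With probability $1-o(1)$, its average VCMPR@k is*

$$\frac1n\sum_i\frac{\pi_{B(i)}\,b_i}{\min(k,m_{B(i)})}+o(1)\le\mathrm{OPT}_k+o(1).$$

*Equality holds if all but $o(n)$ vertices rank their block first. Its AUC is at most $(1+\beta)/2+o(1)$, with equality if all but $o(ns)$ pairs inside blocks have quantile $1-o(1)$.*

*Proof.* By Chernoff bounds, with high probability every $i\in B$ has $d_i=(1+o(1))m_B$ and has $(1+o(1))(1-p_B)s_B$ block-mates that are not training neighbors.

Condition on the training graph and the predictor. The remaining pairs are test edges independently. The probability is $\pi_B$ inside $B$, and a common value $O(q)$ across blocks. So $t_i(k)$ has mean $\pi_{B(i)}b_i+O(kq)$. The average of $t_i(k)/\min(k,m_{B(i)})$ is a sum of at most $nk$ independent terms of size $O(1/(nk))$, and therefore concentrates. This gives the formula. Ranking the block first maximizes $b_i$ and gives $\mathrm{OPT}_k+o(1)$.

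Edges form an $o(1)$ fraction of all pairs, so the AUC is the mean quantile of the test edges, up to $o(1)$. Test edges across blocks are a uniform sample from a $1-o(1)$ fraction of all pairs. Their mean quantile is $1/2+o(1)$. The other test edges make up a fraction $\beta+o(1)$, and their quantiles are at most one. Both AUC claims follow. □

A VCMPR score should be read against this optimum. In the block model experiment of (1), a vertex has about $49\times0.76\approx37$ equally likely candidates in its block. A list of ten can recover about $10/37\approx0.27$ of its test edges. The best methods there score $0.26$.

**B. Broader Context and Related Work.** Lichtenwalter and Chawla (5) criticized AUC for sparse link prediction. Rank lower bounds for dot-product models appear in (1, 6, 7), and Chanpuriya et al. (8) give exact low-rank representations using two vectors per vertex. The dimension needed to preserve neighborhoods or retrieval results is studied in (9–11). These results concern which embeddings exist. In particular, assigning an independent random vector to each community is an explicit construction in (1, 7). Theorem 0.3 shows that training is forced to imitate it.

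Standard guarantees for spectral embeddings (12) and for node2vec (13) take the dimension to be at least the rank of a $K\times K$ population matrix. That rank is of order $K$ in our model. Kojaku et al. (14) observed experimentally that node2vec can work with fewer dimensions than communities. The closest positive results that we know are those of Tremblay et al. (15) and Macgregor (16), who cluster with $O(\log K)$ filtered random vectors. There the algorithm supplies the randomness that separates the clusters. We know of no earlier sharp dimension threshold for the top-$k$ predictions of all local minima of an embedding loss.

Two ideas in the proof come from other areas. Testing the Hessian on the tangent projections of a common vector is a tool from synchronization (17–19). Playing a net against small-ball probabilities follows the no-gaps theorem of Rudelson and Vershynin for eigenvectors (20). The view that near-solutions of equations on a random graph must themselves look random is also prompted by Backhausz and Szegedy (21).

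**C. Limitations.** The results are asymptotic and concern a block model. They make no claim about real datasets. Degrees must grow, blocks must have comparable sizes, and degrees inside and across blocks must be of the same order. The experiment in (1) has far fewer edges across blocks, so it is outside this regime.

We use unit vectors and the sign condition on the coefficients of $g$. The theorems do not cover unnormalized SVD or the logistic negative-sampling loss of DeepWalk and node2vec. We also leave open the behavior at $d=(1+o(1))d^*$.

## 1. Theoretical details

Put $L=d\log n$. We write $X\lesssim Y$ if $X\le L^CY$ for a constant $C$ depending only on $c,\lambda,g$. By [1], $L^{O(1)}=s^{o(1)}$ and $L^{O(d)}=N^{o(1)}$.

A *field* $x$ assigns a scalar, vector or matrix to each vertex. Products of fields are taken vertex by vertex. We write $\langle x\rangle$ for the average over all vertices and put $\|x\|_r=\langle|x|^r\rangle^{1/r}$. The field $\bar x$ replaces each value by its block average. Quantities indexed by blocks are regarded as block-constant fields. The symbol $O_r(t)$ denotes a field with $\|\cdot\|_r\lesssim t$.

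Comparing volumes in a spherical shell shows that a $\theta$-separated subset of the sphere has at most $2d(1+2/\theta)^{d-1}$ points, for $\theta\le1$. Thus $|\mathcal N|\le N^{1+o(1)}$. Also by volume, a ball of radius $L^{O(1)}\varepsilon$ contains $L^{O(d)}$ points of $\mathcal N$.

**A. The random graph.** Let $W=A-\mathbb EA$, and let $W^\circ$ be its part inside blocks. Put

$$\sigma=q(1-q)n,\qquad \sigma_B=(s_B-1)p_B(1-p_B)-s_Bq(1-q).$$

Both are $O(s)$. We use two known inequalities.

*Matrix Bernstein* (22). For independent, centered, symmetric $m\times m$ matrices $X_e$ of norm at most $b$,

$$\Pr\Big[\big\|\textstyle\sum X_e\big\|\ge t\Big]\le2m\exp\Big(-\dfrac{t^2}{2\|\sum\mathbb EX_e^2\|+2bt/3}\Big).$$

*Finner's inequality* (23). Let $\psi_i\ge0$ be functions of independent variables, where each variable enters at most two of the functions. Then $\mathbb E\prod\psi_i\le\prod(\mathbb E\psi_i^2)^{1/2}$.

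**Lemma 1.1.** *With probability $1-o(1)$, we have $q\le\alpha=O(q)$ and the following.*

*(a) Every field satisfies $\|Wx\|_2\lesssim\sqrt s\,\|x\|_2$. Every block-constant field satisfies $\|\overline{Wx}\|_2\lesssim\|x\|_2$. The same holds for $W^\circ$.*

*(b) Every block-constant $x$ with values in $[-1,1]$ satisfies $\|Wx\|_4\lesssim\sqrt s$. For $M\ge2\log n$, the number of vertices with $|(Wx)_i|>M\sqrt s$ is $\lesssim K/M^2$.*

*(c) All block-constant $x,x',w$ with values in $[-1,1]$ satisfy*

$$\big|\langle w\,(Wx)(Wx')\rangle-\sigma\langle w\rangle\langle xx'\rangle-\langle\sigma_B\,wxx'\rangle\big|\lesssim\sqrt s.$$

*Proof.* The claim on $\alpha$ is a Chernoff bound, since $\mathbb E\alpha-q=\Theta(q)$.

Matrix Bernstein gives $\|W\|=O(\sqrt{s\log n})$. For the $K\times K$ matrix of block sums of $W$, the variance parameter is $O(s^2)$, so the norm is $O(s\sqrt{\log n})$. Passing to a block-diagonal part does not increase a norm. This proves (a).

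With high probability, $\sum_j|W_{ij}|\le C_0s$ for all $i$, for a constant $C_0$. Fix $x$ and $w$, and let $X_i$ be $(Wx)_i$ clipped to $[-C_0s,C_0s]$. On the preceding event, clipping changes nothing. Bernstein's inequality gives $\mathbb E\exp(\theta_0X_i^2/s)\le2$ for a constant $\theta_0>0$. It also gives

$$\mathbb EX_i^2=\sigma\langle x^2\rangle+\sigma_{B(i)}x_i^2+o(1).$$

Each pair of vertices affects at most two of the $X_i$. By Finner's inequality,

$$\mathbb E\exp\Big(\pm\frac\varepsilon s\sum_iw_i(X_i^2-\mathbb EX_i^2)\Big)\le e^{O(\varepsilon^2n)}=e^{O(K)}.$$

So $|\langle w(X^2-\mathbb EX^2)\rangle|\le\sqrt s\log^2n$, except with probability $e^{-\Omega(K\log^2n)}$.

Next let $Y_i=(X_i^2-s\log^2n)_+$. Then $\mathbb E\exp(\theta_0Y_i/s)\le1+1/n$. Finner's inequality gives $\sum_iY_i\le n\log^2n$, with the same bound on the failure probability.

Take a union bound over the $n^{O(K)}$ choices of $x,w$ on a grid of mesh $n^{-2}$. Moving to the grid changes each $X_i^2$ by $O(s^2/n^2)$. So both estimates hold for all $x,w$, up to a factor of two. The first gives (c) by polarization. The second gives (b), because $X_i^4=O(s^2\log^4n+s^2Y_i)$, and $Y_i\ge M^2s/2$ whenever $|X_i|>M\sqrt s$. □

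We apply the lemma to vectors and matrices one coordinate at a time. This loses only powers of $d$.

**B. The shape of a trained embedding.** Define $a_B=(p_B-q)s_B=\Theta(s)$ and the fields

$$y=\bar v,\qquad z=v-y,\qquad u=y/|y|,\qquad h=Wy,\qquad P=I-yy^T,\qquad\Pi=I-\hat u\hat u^T.$$

If $y_B=0$, choose the unit vector $u_B$ arbitrarily. We will often use

$$1-|y|^2=\overline{|z|^2},\qquad|u-y|\le\min\big(|z|,\overline{|z|^2}\big),\qquad|\hat u-u|\le\varepsilon.$$

Let $G(t)=\alpha g(t)-qt$. Its Taylor coefficients $G_r$ are nonnegative when $\alpha\ge q$. Put

$$\Phi(x)=\sum_jG(x\cdot v_j),\qquad\varphi(x)=\big(|x|^2I-xx^T\big)\nabla\Phi(x).$$

On the sphere, $\varphi$ is the spherical gradient of $\Phi$. Let $H(x)$ be the spherical Hessian, a symmetric operator on $x^\perp$. It is the compression of the derivative $\varphi'(x)$ to $x^\perp$.

**Lemma 1.2.** *On the event of Lemma 1.1, every trained embedding satisfies the following.*

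*(a) $\|z\|_4\lesssim\varepsilon$ and $\|\langle vv^T\rangle-I/d\|\lesssim\varepsilon$.*

*(b) $az=\Pi\,W\hat u+O_2(1)$.*

*(c) For some $d\times d$ matrix $\Lambda$ of norm $O(1)$,*

$$\Pi\big(\overline{W\hat u}+\Lambda\hat u-\varphi(\hat u)\big)=O_1(\varepsilon).$$

Part (c) is the key statement. It gives $d-1$ equations for each block, at the same precision as the codes.

*Proof.* Up to an additive constant,

$$F=-\sum_{i,j}W_{ij}\,v_i\cdot v_j-\sum_Ba_Bs_B|y_B|^2+\sum_{i,j}G(v_i\cdot v_j).$$

Put $\mu=v\cdot(ay+Wv)$ and $\nu=a-\mu$. The gradient condition says that $\mu v=ay+f-\varphi(v)$, where $f-Wv$ is tangent and has length at most $1/n$. Equivalently,

$$az=f-\varphi(v)+\nu v. \tag*{[2]}$$

Now move the vertices of one block along geodesics with tangent velocities $\xi_i$. The Hessian condition gives, on that block,

$$\overline{\mu|\xi|^2+\xi\cdot H(v)\xi}-a|\bar\xi|^2-\overline{\xi\cdot W^\circ\xi}\ \ge\ -O\big(\overline{|\xi|^2}\big). \tag*{[3]}$$

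The right side absorbs the mixed derivatives of the $G$ term. Their contribution is $O(\alpha s\,\overline{|\xi|^2})$, and $\alpha s=o(1)$.

For any vector field $\xi$ we have

$$\overline{\xi\cdot W\xi}=\bar\xi\cdot\overline{W\bar\xi}+\bar\xi\cdot\overline{W(\xi-\bar\xi)}+\overline{(\xi-\bar\xi)\cdot W\xi}.$$

If $|\xi|\le1$, Lemma 1.1(a) therefore gives

$$\|\overline{\xi\cdot W\xi}\|_1\lesssim1+\sqrt s\,\|\xi-\bar\xi\|_2, \tag*{[4]}$$

and likewise for $W^\circ$. Our main test fields are $\xi^e=e-(e\cdot v)v$, where $e$ is a block-constant unit vector. They satisfy $\|\xi^e-\overline{\xi^e}\|_2\le2\|z\|_2$.

*Step 1: the repulsive potential.* Put $R=-\sum_i\operatorname{tr}H(v_i)$. Let $\Psi(x)=\bigoplus_r\sqrt{G_r}\,x^{\otimes r}$ and $m=\sum_j\Psi(v_j)$, so that $\Phi(x)=\Psi(x)\cdot m$.

Let $\Omega$ range over the $\binom d2$ generators of rotations in coordinate planes. Each acts on tensors by a skew-symmetric operator $J_\Omega$. The spherical Laplacian is the sum of the second derivatives along these rotations. Also, $\sum_\Omega(\Omega x)(\Omega x)^T=|x|^2I-xx^T$. Hence

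$$R=\sum_\Omega|J_\Omega m|^2,\qquad\varphi(x)=-\sum_\Omega\big(\Psi(x)\cdot J_\Omega m\big)\,\Omega x.$$

Every degree $r$ thus contributes nonnegatively to $R$. The function $(x\cdot v_j)^2-1/d$ is a spherical harmonic with eigenvalue $-2d$. Keeping only $r=2$ gives

$$R\ge2d\,G_2\,n^2\,\|\langle vv^T\rangle-I/d\|_F^2. \tag*{[5]}$$

Since $g$ is entire, $\Psi$ and its first two derivatives have norm $O(\sqrt\alpha)$ on the unit ball. So $\varphi,\varphi',\varphi''$ have norm $\lesssim\sqrt{\alpha R}$ there.

*Step 2: blocks contract.* Sum [3] over $\xi^e$, with $e$ running through the standard basis. We have $\sum_e|\xi^e|^2=d-1$ and

$$\sum_e\xi_i^e\cdot\xi_j^e=d-2+(v_i\cdot v_j)^2\ge d-3+2\,v_i\cdot v_j.$$

Since $\bar\mu=a|y|^2+\overline{v\cdot Wv}$, every block satisfies

$$(d-3)\,a\,\overline{|z|^2}-\overline{\operatorname{tr}H(v)}\le(d-1)\,\overline{v\cdot Wv}-\sum_e\overline{\xi^e\cdot W^\circ\xi^e}+O(d). \tag*{[6]}$$

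Average over all vertices and use [4]. As $d\ge4$, we obtain

$$s\|z\|_2^2+R/n\lesssim1+\sqrt s\,\|z\|_2.$$

Because $R\ge0$, it follows that $\|z\|_2\lesssim\varepsilon$ and $R\lesssim n$. Now [5] and $G_2=\Theta(s/n)$ prove the second half of (a). Step 1 also gives

$$|\varphi|,\ \|\varphi'\|,\ \|\varphi''\|\lesssim\sqrt s\quad\text{on the unit ball.} \tag*{[7]}$$

By Lemma 1.1(a), we can write $f=h+f_1$ with $f_1=O_2(1)$.

*Step 3: the fourth moment.* Apply [3] to a field supported on one vertex. By [7], the negative part of $\mu$ is $\lesssim\sqrt s$ everywhere. On each block, [6] and [7] give $s\,\overline{|z|^2}\lesssim\overline{|f|}+\sqrt s$.

The quantity $|\mu|=|ay+f-\varphi(v)|$ differs from $a$ by at most $a\overline{|z|^2}+|f|+|\varphi(v)|$. These facts bound $|\nu|$, and then [2] bounds $|z|$:

$$|\nu|+s|z|\lesssim|f|+\overline{|f|}+\sqrt s.$$

Since also $|z|\le2$,

$$|z|^2\lesssim\frac{|h|^2+\overline{|h|^2}+s}{s^2}+\frac{|f_1|+\overline{|f_1|}}{s}.$$

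Take $\|\cdot\|_2$ and use $\|h\|_4\lesssim\sqrt s$ from Lemma 1.1(b). This completes (a). In particular, $\|\hat u-y\|_4\lesssim\varepsilon$.

*Step 4: positions inside a block.* By the definition of $\nu$ and part (a),

$$\nu=\tfrac a2\big(|z|^2+\overline{|z|^2}\big)-y\cdot h-z\cdot h-v\cdot f_1=-y\cdot h+O_2(1). \tag*{[8]}$$

As $\bar h=O_2(1)$, this gives $\bar\nu=O_2(1)$. Substituting [8] in [2] gives $az=Ph-\varphi(v)+O_2(1)$.

Taking block averages shows that $\overline{\varphi(v)}=O_2(1)$. By [7], $\varphi(v)-\varphi(u)=O_2(1)$. Hence both $\varphi(u)$ and $\varphi(v)$ are $O_2(1)$, and

$$az=Ph+O_2(1). \tag*{[9]}$$

Finally,

$$\|Ph-\Pi W\hat u\|_2\le2\|y-\hat u\|_4\|h\|_4+\|W(y-\hat u)\|_2\lesssim1.$$

This proves (b).

*Step 5: the equation of a block.* Averaging [2] over each block gives

$$\overline{\varphi(v)}=\bar h+\overline{Wz}+\overline{\nu z}+\bar\nu y+O(1/n).$$

By Taylor's theorem and [7], $|\overline{\varphi(v)}-\varphi(u)|\lesssim\sqrt s\,\overline{|z|^2}$. So the left side is $\varphi(u)+O_1(\varepsilon)$. From [8] and [9],

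$$\overline{Wz}=\overline{W(Ph/a)}+O_1(\varepsilon),\qquad\overline{\nu z}=-P\,\overline{hh^T}\,y/a+O_1(\varepsilon).$$

Both main terms are controlled by Lemma 1.1(c). First maximize that estimate over signs $w$. This gives

$$\overline{hh^T}=\sigma\langle yy^T\rangle+\sigma_Byy^T+O_1(\sqrt s)=(\sigma/d)I+\sigma_Byy^T+O_1(\sqrt s).$$

Since $Py=\overline{|z|^2}\,y=O_1(\varepsilon^2)$, we get $\overline{\nu z}=O_1(\varepsilon)$.

Next use the symmetry of $W$ and maximize over signs $x$. This gives

$$\overline{W(w\,Wx')}=\sigma\langle w\rangle x'+\sigma_Bwx'+O_1(\sqrt s).$$

Let $w$ run through the entries of $sP/a$, which are $O(1)$, and let $x'$ run through the coordinates of $y$. Then $\overline{W(Ph/a)}=\Lambda y+O_1(\varepsilon)$, where $\Lambda=\sigma\langle P/a\rangle$. We conclude that

$$\bar h+\Lambda y+\bar\nu y-\varphi(u)=O_1(\varepsilon). \tag*{[10]}$$

*Step 6: passing to the codes.* The bound [7] is too weak to replace $u$ by $\hat u$ in [10]. We show that $H$ is much smaller at a typical block.

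For each block, let $e\perp u$ be a unit eigenvector for the least eigenvalue of $H(u)$. Apply [3] to $\xi=\xi^e$. Since $e\cdot v=e\cdot z$,

$$\overline{\mu|\xi|^2}\le a-\bar\nu+\overline{|\nu||z|^2},\qquad a|\bar\xi|^2\ge a-2a\overline{|z|^2}.$$

By [7], $|\xi\cdot H(v)\xi-e\cdot H(u)e|\lesssim\sqrt s\,|z|$. Together with [4], these show that the least eigenvalue of $H(u)$ is at least $-\gamma$, for a nonnegative field $\gamma=O_1(1)$.

On the other hand, $\langle\operatorname{tr}H(v)\rangle=-R/n\le0$. By [7], $\operatorname{tr}H(u)-\operatorname{tr}H(v)=O_1(1)$. Since $\|H(u)\|\le\operatorname{tr}H(u)+2d\gamma$, we obtain $H(u)=O_1(1)$.

Differentiating $\varphi(x)\cdot x=0$ shows that $\varphi'(u)\xi=H(u)\xi-(\varphi(u)\cdot\xi)u$ for $\xi\perp u$. The vector $\hat u-u$ has tangent part at most $\varepsilon$ and normal part at most $\varepsilon^2$. Therefore

$$|\varphi(\hat u)-\varphi(u)|\lesssim\varepsilon\big(\|H(u)\|+|\varphi(u)|\big)+\sqrt s\,\varepsilon^2=O_1(\varepsilon).$$

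Also $\overline{W\hat u}-\bar h=O_2(\varepsilon)$ by Lemma 1.1(a), and $\bar\nu\,\Pi y=\bar\nu\,\Pi(y-\hat u)=O_1(\varepsilon)$. Applying $\Pi$ to [10] proves (c). □

**C. Training as hashing.** Call $x\in\mathcal N^K$ *spread* if $\langle xx^T\rangle\succeq I/(2d)$. By Lemma 1.2(a), the code sequence of every trained embedding is spread.

For each spread $x$, fix a union $S(x)$ of at most $2K/L$ blocks such that

$$\sum_{j\in S(x)}x_jx_j^T\succeq\frac n{4dL}\,I.$$

To see that one exists, select each block with probability $1/L$. The sum has mean at least $nI/(2dL)$. Its mean squared Frobenius deviation is $O(ns)=o(n^2/(dL)^2)$. So both requirements hold with high probability.

**Lemma 1.3.** *Fix a spread $x$. Condition on all pairs except those with exactly one endpoint in $S(x)$. Let $U$ be a nonempty subset of a block $B$ outside $S(x)$. The vector*

$$X_U=(I-x_Bx_B^T)\sum_{i\in U}(Wx)_i$$

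*lies in any given ball of radius $r\ge\sqrt d$ with probability at most $\big(L^2r/\sqrt{s|U|}\big)^{d-1}$. Disjoint sets $U$ give independent vectors.*

*Proof.* Disjoint sets use disjoint unconditioned pairs, which gives independence. For the bound, we use Esseen's Fourier method in $x_B^\perp\cong\mathbb R^{d-1}$.

Up to a shift, $X_U$ is a sum of independent Bernoulli$(q)$ multiples of vectors of length at most one. Its covariance is at least $b^2I$, where $b^2=q(1-q)|U|n/(4dL)$. For $|t|\le1$ we have $|1-q+qe^{it}|\le e^{-q(1-q)t^2/4}$. So $|\mathbb Ee^{i\zeta\cdot X_U}|\le e^{-b^2|\zeta|^2/4}$ whenever $|\zeta|\le1$.

The function

$$\prod_l\Big(\frac{\sin(t_l/2r)}{t_l/2r}\Big)^2=\int e^{i\zeta\cdot t}\prod_lr(1-r|\zeta_l|)_+\,d\zeta$$

is nonnegative, and is at least $2^{-(d-1)}$ when $|t|\le r$. The integrand vanishes unless $|\zeta|\le1$. Center this function at the ball and take expectations. The probability is at most

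$$(2r)^{d-1}\int e^{-b^2|\zeta|^2/4}\,d\zeta\le(8r/b)^{d-1},$$

which implies the claim for large $n$. □

*Proof.* (of Theorem 0.3) The function $\varphi$ in Lemma 1.2(c) depends on the whole embedding. We first give it a short description by Maurey's sampling argument.

On the sphere, $\varphi$ is an average of $n$ functions of size $O(s)$, one for each $v_j$. The average of $\lceil s^3\rceil$ randomly chosen terms has mean squared error $O(1/s)$ at every point. So some such average approximates $\varphi(\hat u)$ up to $O_2(\varepsilon)$.

Round the sampled vectors, $\alpha$ and $\Lambda$ to multiples of $n^{-3}$. This defines a family $\mathcal F$ of functions, independent of the graph, with $\log|\mathcal F|=O(Ls^3)$. Since $K\ge s^4$, we have $\log|\mathcal F|=o(K)$.

Now apply Lemma 1.2(c) and Markov's inequality. On the event of Lemma 1.1, every trained embedding has some $\psi\in\mathcal F$ for which $x=\hat u$ satisfies

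$$\big|(I-x_Bx_B^T)\big((\overline{Wx})_B-\psi(x_B)\big)\big|\le L^C\varepsilon \tag*{[11]}$$

on all but $K/L$ blocks, for a constant $C$.

Fix a spread $x\in\mathcal E$, a function $\psi\in\mathcal F$, and the set of exceptional blocks. At least $(1-3/L)K$ blocks are neither exceptional nor in $S(x)$. Apply Lemma 1.3 to each, with $U=B$ and $r=s_BL^C\varepsilon$. Under the conditioning in that lemma, they satisfy [11] independently, each with probability at most $L^{O(d)}\varepsilon^{d-1}=N^{-1+o(1)}$.

The probability that any of these choices works is at most

$$|\mathcal E|\cdot|\mathcal F|\cdot2^K\cdot N^{-(1-o(1))K}\le N^{-(\delta-o(1))K}=o(1).\qquad□$$

**D. Optimal AUC, and success above the threshold.** Let $\rho=L^C\varepsilon$ for a sufficiently large constant $C$. Call a vertex a *stray* if $|v_i-\hat u_i|>\rho$.

By Lemma 1.1(b), Lemma 1.2(b) and Markov's inequality, the number of vertices with $a|z|>2M\sqrt s$ is $\lesssim K/M^2$ for $M\ge2L$. Since $|v-\hat u|\le2|z|+\varepsilon$, every trained embedding has only $o(K)$ strays.

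*Proof.* (of Theorem 0.2(i)) All but $o(ns)$ pairs inside blocks are at distance at most $2\rho$. For unit vectors, higher dot product means smaller distance. By Lemma 0.4, it suffices to show that only $o(n^2)$ pairs are this close.

Suppose that $\delta n^2$ pairs are, for a fixed $\delta>0$. Then some non-stray vertex has at least $\delta n/2$ non-strays within distance $2\rho$. Hence at least $\delta'K$ blocks have codes within $4\rho$ of one point of $\mathcal N$, for a constant $\delta'>0$. The number of such code sequences is at most

$$2^K\,|\mathcal N|^{(1-\delta')K+1}\,L^{O(dK)}\le N^{(1-\delta'/2)K}.$$

Theorem 0.3 excludes them. □

*Proof.* (of Theorem 0.2(ii)) The hypothesis says that $N\ge K^{1+\eta}$. Say that two blocks *collide* if their codes are within distance $6\rho$.

Suppose that at least $\delta K$ blocks take part in collisions. Two-color a spanning forest of the collision graph. This yields a set $T$ of $\lceil\delta K/2\rceil$ blocks, each of which collides with a block outside $T$. The code sequence is determined by $T$, the codes outside $T$, and a partner and a nearby point of $\mathcal N$ for each block of $T$. The number of possibilities is at most

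$$2^K\,|\mathcal N|^{K-|T|}\,\big(KL^{O(d)}\big)^{|T|}\le N^{\left(1-\frac{\delta\eta}{2(1+\eta)}+o(1)\right)K}.$$

By Theorem 0.3, with high probability every trained embedding has only $o(K)$ colliding blocks.

Discard these blocks. Also discard each remaining block that contains a stray or has a stray within $3\rho$ of its code. A stray is within $3\rho$ of at most one non-colliding code, so only $o(K)$ blocks are discarded in all.

Let $i$ lie in a surviving block. Its block-mates are within $2\rho$ of $v_i$. Every stray is farther than $2\rho$, and every non-stray outside the block is farther than $4\rho$. So $i$ ranks its block first, and Lemma 0.4 applies. □

**E. Failure below the threshold.** When $N$ is smaller than $K$, the clouds must overlap. We also need to rule out that block-mates find each other by forming much smaller clumps inside their cloud.

*Proof.* (of Theorem 0.2(iii)) The hypothesis says that $N\le K^{1-\eta}$. Put

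$$\kappa=\min(k,s),\qquad\ell=\lceil\kappa/L\rceil,\qquad r=L^{-4}\sqrt s\,(\kappa/s)^{1/(d-1)},\qquad\theta=\frac r{\max_Ba_B}.$$

Since $d\ge4$, we have $r\ge L^{-4}s^{1/6}$, which exceeds every fixed power of $L$. We show that a typical vertex has $o(\kappa)$ block-mates within distance $\theta$, but at least $k$ eligible candidates there.

*Few block-mates are close.* Fix a spread $x$. For $i\notin S(x)$, let $X_i$ be the vector of Lemma 1.3 with $U=\{i\}$. Reveal these vectors in a fixed order. Call $i$ *crowded* if at least $\ell$ earlier block-mates $j$ have $|X_i-X_j|\le4r$.

By Lemma 1.3, a ball of radius $4r$ has probability at most $L^{-3}\kappa/s$. By Markov's inequality, $i$ is crowded with probability $O(L^{-2})$, whatever was revealed before. So at most $n/L$ vertices are crowded, except with probability $e^{-n/L}$. There are $e^{O(KL)}$ choices of $x$, and $KL=o(n/L)$. With high probability the bound holds for all of them, and in particular for $x=\hat u$.

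Call $i$ *regular* if it is outside $S(\hat u)$, is not crowded, and satisfies $|a_{B(i)}z_i-X_i|\le r$. By Lemma 1.2(b), all but $o(n)$ vertices are regular.

For any $j\in B$, consider the regular vertices of $B$ within distance $\theta$ of $v_j$. Their vectors $X_i$ are pairwise within $4r$. There are at most $\ell$ of them, since otherwise the last would be crowded. If $j$ is regular, it is one of them. Thus the number of ordered pairs $(i,j)$ of distinct block-mates within distance $\theta$, with $i$ regular, is at most

$$(\ell-1)n+\ell\cdot o(n)=o(\kappa n).$$

Hence all but $o(n)$ vertices have $o(\kappa)$ block-mates within distance $\theta$.

*Many other candidates are close.* The sphere can be partitioned into cells of diameter at most $\theta$, where the number of cells is at most

$$2d(1+4/\theta)^{d-1}\le L^{O(d)}Ns/\kappa\le nK^{-\eta/2}/\kappa.$$

Split the vertices of each cell into groups of size $Q=\lceil kL^2\rceil$, with fewer than $Q$ left over. Since $k=O(\kappa)$, only $o(n)$ vertices are left over in total.

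With high probability, every set of $Q$ vertices contains at most $Q^2/L$ training edges between different blocks. Indeed, the failure probability is at most $n^Q(eLq)^{Q^2/L}=o(1)$. Therefore all but $o(n)$ vertices lie in a group that contains at most $Q/4$ of their training neighbors from other blocks, and only $o(\kappa)$ of their block-mates.

Such a vertex has at least $k$ eligible candidates within distance $\theta$. Its entire list lies within that distance, so $b_i=o(\kappa)$. Every other vertex has $b_i\le k=O(\kappa)$. Since $\min(k,m_B)=\Theta(\kappa)$, Lemma 0.4 shows that the average VCMPR@k is $o(1)$. □

---

1. N Menand, C Seshadhri, Link prediction using low-dimensional node embeddings: the measurement problem. *Proc. Natl. Acad. Sci.* **121** (2024).
2. T Wang, P Isola, Understanding contrastive representation learning through alignment and uniformity on the hypersphere in *ICML* (2020).
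3. JZ HaoChen, C Wei, A Gaidon, T Ma, Provable guarantees for self-supervised deep learning with spectral contrastive loss in *NeurIPS* (2021).
4. N Boumal, PA Absil, C Cartis, Global rates of convergence for nonconvex optimization on manifolds. *IMA J. Numer. Anal.* **39** (2019).
5. R Lichtenwalter, NV Chawla, Link prediction: Fair and effective evaluation in *ASONAM* (2012).
6. C Seshadhri, A Sharma, A Stolman, A Goel, The impossibility of low-rank representations for triangle-rich complex networks. *Proc. Natl. Acad. Sci.* **117** (2020).
7. A Stolman, C Levy, C Seshadhri, A Sharma, Classic graph structural features outperform factorization-based graph embedding methods on community labeling in *SDM* (2022).
8. S Chanpuriya, C Musco, K Sotiropoulos, CE Tsourakakis, Node embeddings and exact low-rank representations of complex networks in *NeurIPS* (2020).
9. D Avdiukhin, V Chatziafratis, O Fischer, G Yaroslavtsev, Embedding dimension of contrastive learning and k-nearest neighbors in *NeurIPS* (2024).
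10. S Snoeck, N Bergam, N Verma, Compressibility barriers to neighborhood-preserving data visualization. *arXiv:2508.07119* (2025).
11. K Bangachev, G Bresler, J Kogan, Y Polyanskiy, Is dimensionality a barrier for retrieval models? *arXiv:2605.23556* (2026).
12. J Lei, A Rinaldo, Consistency of spectral clustering in stochastic block models. *Ann. Statist.* **43** (2015).
13. A Davison, SC Morgan, OG Ward, Community detection guarantees using embeddings learned by node2vec. *arXiv:2310.17712* (2023).
14. S Kojaku, F Radicchi, YY Ahn, S Fortunato, Network community detection via neural embeddings. *arXiv:2306.13400* (2023).
15. N Tremblay, G Puy, R Gribonval, P Vandergheynst, Compressive spectral clustering in *ICML* (2016).
16. P Macgregor, Fast and simple spectral clustering in theory and practice in *NeurIPS* (2023).
17. J Markdahl, J Thunberg, J Gonçalves, Almost global consensus on the n-sphere. *IEEE Trans. Autom. Control* **63** (2018).
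18. S Mei, T Misiakiewicz, A Montanari, RI Oliveira, Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality in *COLT* (2017).
19. AD McRae, N Boumal, Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *arXiv:2307.02941* (2023).
20. M Rudelson, R Vershynin, No-gaps delocalization for general random matrices. *Geom. Funct. Anal.* **26** (2016).
21. Á Backhausz, B Szegedy, On the almost eigenvectors of random regular graphs. *Ann. Probab.* **47** (2019).
22. JA Tropp, User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** (2012).
23. H Finner, A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* **20** (1992).
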